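# Cascading Bandits: The Price of a Fixed Recommendation Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cascading bandit model of Wang, Cao, Zhang and Qi, a user receives messages at a fixed frequency, and higher frequencies cause more abandonment. We ask how much payoff is lost by keeping the frequency fixed within a campaign. A fixed frequency always earns half of the payoff of the best schedule, and it can be chosen without knowing the messages. If retention is log-concave in the time between messages, the best fixed frequency earns a fraction $1-1/e$. Both constants are optimal. With $K$ frequencies, the worst-case relative loss is $\Theta(1/K^2)$. Finally, with $N$ messages, $T$ users and a window of $D$ time slots, the minimax regret against the best schedule is $\tilde\Theta(\sqrt{NT}+\min\{\sqrt{DT},T^{2/3}\})$.

## 1 Background

### 1.1 Introduction

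A platform that re-targets a user has a limited window in which to send its messages. Short gaps leave room for more messages but drive users away. Wang et al. [1] model this trade-off by a cascade whose abandonment probability depends on the frequency. Their benchmark is the best equally spaced list.

Equal spacing is a real restriction. An early abandonment forfeits most of the list, while a late one forfeits little, so a campaign should start slowly and then accelerate. We determine how much this can gain, and obtain four results.

1. For arbitrary retention curves, attraction probabilities and rewards, the worst-case loss from a fixed frequency is exactly a factor $2$.
2. For log-concave retention curves, the factor is exactly $e/(e-1)$.
3. In the worst case, $\Theta(\varepsilon^{-1/2})$ frequencies are necessary and sufficient for a $1-\varepsilon$ fraction of the optimum, however long the campaign is.
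4. We find the minimax regret against unrestricted schedules up to logarithmic factors.

Section 2 sets up the model. Section 3 contains the first three results and Section 4 the fourth. Section 5 lists limitations. Full proofs are in the supplementary material.

### 1.2 Related Work

Cascading bandits originate in [2], and Cao and Sun [3] added abandonment. For a constant continuation probability, a dynamic program finds the best list [4, 5]. When the survival probabilities of the positions are given, Brubach et al. [6] obtain a $1/2$-approximation. Under an increasing failure rate, Chen, Li and Yang [7] obtain $1/e$ of a clairvoyant benchmark. These are the closest guarantees to ours. In our problem the survival probabilities are themselves chosen under a time budget, and we compare two classes of schedules.

Ad timing has been optimized in other models of user interest [8]. We know of no worst-case bound for equal spacing in a cascade. Our thinning lemma uses systematic sampling [9] in the manner of Alaei's magician argument [10]. The rate $K^{-2}$ parallels the approximation of convex curves by polygons [11].

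For the periodic benchmark with lists of length at most $M$, [1] reports regret $\tilde O((N+M^2)\sqrt T)$ plus a delay term. Vial et al. [12] obtain $\tilde\Theta(\sqrt{NT})$ without abandonment, and we use variance-aware intervals as they do. Dividing a window into gaps is a resource allocation problem. The bounds of Zuo and Joe-Wong [13] for such problems are polynomial in the number of resources, and either are polynomial in the number of budget levels or require Lipschitz returns. Our $T^{2/3}$ term has none of these dependences. Our lower bound adapts the equal-revenue construction of [14].

## 2 Problem Formulation

There are $N$ messages. Message $i$ has attraction probability $v_i$ and reward $R_i\in[0,1]$. The window has length $D$, and $\mathcal G\subseteq(0,D]$ is the set of permitted gaps. Unless stated otherwise, $\mathcal G$ is arbitrary in guarantees and equals $(0,D]$ in examples. The *retention curve* $\phi:\mathcal G\to[0,1]$ is non-decreasing.

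A *campaign* consists of distinct messages $S_0,\dots,S_n$ and gaps $g_1,\dots,g_n\in\mathcal G$ with $\sum_jg_j\le D$. Message $S_j$ is sent $g_j$ time units after $S_{j-1}$. The user examines $S_0$, and any click ends the campaign. After skipping $S_{j-1}$ she *faces gap $j$*: she examines $S_j$ with probability $\phi(g_j)$ and abandons otherwise. The expected payoff is

$$U=\sum_{j=0}^np_jQ_j,\qquad p_j=R_{S_j}v_{S_j}\prod_{k<j}(1-v_{S_k}),\qquad Q_j=\prod_{k=1}^j\phi(g_k).$$

A user who is still present has skipped every message so far, so adapting to her history gains nothing when the parameters are known.

Let $\mathrm{OPT}$ be the supremum of $U$. Let $\mathrm{OPT}_K$ be the supremum over campaigns whose gaps form at most $K$ constant runs. For $\mathcal G=(0,D]$, the value $\mathrm{OPT}_1$ is the optimum of [1] with continuation probability $q(m)=\phi(D/(m-1))$ for lists of length $m\ge2$. Every non-increasing $q$ arises from a step function $\phi$.

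We call $\mu=\sum_jQ_j$ the *reach* of a campaign. Three facts follow from the formula for $U$.

- **(F1)** Sorting the gaps in non-increasing order decreases no $Q_j$.
- **(F2)** Deleting messages does not decrease the weight $p_j$ of a remaining message.
- **(F3)** If all $R_i=1$ and all $v_i=v>0$, then $(1-v)^N\mu\le U/v\le\mu$. Letting $v\to0$, tightness examples need only compare reaches.

**Example 2.1.** *Let $D=1$. Set $\phi(g)=1$ for $g\ge1/n$ and $\phi(g)=n/(n+1)$ otherwise. Every periodic campaign has reach at most $n+1$. Now take $n-1$ gaps of length $1/n$, followed by a long burst of tiny gaps. The reach approaches $n+\sum_{i\ge1}(n/(n+1))^i=2n$.*

## 3 The Price of a Fixed Frequency

### 3.1 One Frequency

The first lemma removes the messages from the problem. It reduces a comparison of payoffs to two inequalities on survival probabilities.

**Lemma 3.1** (Thinning)**.** *Fix a campaign with payoff $U$. Let $q\in[0,1]$, $g\in\mathcal G$ and an integer $m\ge1$ satisfy $\phi(g)\ge q$ and $(m-1)g\le D$. Suppose that*

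$$\text{(a)}\quad\mu\le C\sum_{i=0}^{m-1}q^i,\qquad\qquad\text{(b)}\quad Q_j+(1-q)\sum_{k<j}Q_k\le C\ \text{ for all }j.$$

*Then some sublist of at most $m$ messages, sent with constant gap $g$, earns at least $U/C$.*

Define $\rho(g)=\sum_{i=0}^{\lfloor D/g\rfloor}\phi(g)^i$, the reach obtained by filling the window with gap $g$.

**Theorem 3.2.** *Every instance satisfies $\mathrm{OPT}_1\ge\mathrm{OPT}/2$, and the constant is optimal. If $g^*$ maximizes $\rho$, then for every $\mathbf v$ and $\mathbf R$ some campaign with constant gap $g^*$ earns at least $\mathrm{OPT}/2$.*

**Proof outline:** Each impression is charged partly to the abandonment it causes and partly to the time it uses. Each charge totals at most $\rho(g^*)$, which gives (a) and (b) with $C=2$. $\square$

Since $g^*$ ignores the content, one frequency is half-optimal for all users who share a retention curve, whatever their preferences. The best list for that frequency comes from the dynamic program of [4, 5], with messages ordered by $v_iR_i/(1-q(1-v_i))$. This is the index given by exchanging adjacent messages. Its denominator differs from the one printed in [1, Theorem 2.2].

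The next theorem covers, for example, concave and logistic retention curves.

**Theorem 3.3.** *If $\mathcal G=(0,D]$ and $\phi$ is log-concave, then $\mathrm{OPT}_1\ge(1-1/e)\,\mathrm{OPT}$. The constant is optimal.*

**Proof outline:** After sorting, $-\log Q_j$ is convex in $j$. By log-concavity, each chord from the origin is matched by a periodic schedule. A stopping rule selects a chord that satisfies (a) and (b). $\square$

### 3.2 Several Frequencies

**Theorem 3.4.** *For every $K\ge1$,*

$$\frac1{2048K^2}\le\sup\Big(1-\frac{\mathrm{OPT}_K}{\mathrm{OPT}}\Big)\le\frac{900}{K^2},$$

*where the supremum is over all instances with $\mathrm{OPT}>0$. The lower bound holds already for log-concave curves.*

**Proof outline:** An optimal campaign cannot gain by deleting a message. This limits the payoff that lies behind risky gaps. We use it to cut the campaign into $O(K)$ blocks whose gaps can be equalized at total cost $O(K^{-2})$. The lower bound uses a curve for which the squared reach obeys an exact identity with a quadratic loss term. $\square$

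## 4 Learning with a Variable Frequency

Now let $\mathcal G=\{1,\dots,D\}$ and $T\ge N\ge3$. The rewards are known, while $\mathbf v$ and $h=1-\phi$ are not. As in [1], the agent observes clicks, skips and abandonment. To isolate the cost of timing, we assume that each user's feedback arrives before the next user is served. The regret is

$$Reg(T)=E\sum_{t=1}^T(\mathrm{OPT}-U_t),$$

where $U_t$ is the expected payoff of the campaign offered to user $t$. The notation $\tilde O$ hides powers of $\iota=\log(NDT)$.

### 4.1 Learning Algorithm

For a Bernoulli parameter with $k$ observations and empirical mean $\hat x$, use the confidence interval

$$\big\{x\in[0,1]:|x-\hat x|\le C_0\big(\sqrt{x\iota/k}+\iota/k\big)\big\},\tag{4.1}$$

where $C_0$ is a large constant. The interval is $[0,1]$ if $k=0$.

When $D\le T^{1/3}$, the agent maximizes the payoff over campaigns and over all values of $v_i$ and $h(g)$ in their intervals. For larger $D$, it cannot afford to test each gap separately. Put $\varepsilon=\max\{T^{-1/3},\sqrt{N/T}\}$ and begin with a rough estimate.

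**Lemma 4.1.** *There is a procedure that uses, in expectation, $\tilde O(N/\varepsilon)$ of the $T$ users. Except with probability $1/T$, its output is either a single message with payoff at least $\mathrm{OPT}-2\varepsilon$, or a function $\underline h$ with $\underline h\le h\le4\underline h+2/N$.*

Let $\mathcal A$ be the set of levels $\min\{1,((1+\varepsilon)^i-1)/N\}$ for integers $i\ge0$. Then $|\mathcal A|=O(\iota/\varepsilon)$. Put $\omega(a)=a+1/N$ and $\kappa=2+\log T$.

A *claim* is a pair $(a,g)\in\mathcal A\times\mathcal G$ with $a\ge\underline h(g)$. It is *true* if $h(g)\le a$. A *plan* $\pi$ is a campaign with a claim $(a_j,g_j)$ for each gap, such that $\sum_j\omega(a_j)\le\kappa$. Define

$$x_\pi(a,g)=\omega(a)\cdot\#\{j:(a_j,g_j)=(a,g)\}.$$

For a distribution $P$ on plans, let $x_P=E_{\pi\sim P}\,x_\pi$. Let $\tilde U_t(\pi)$ be the payoff computed with abandonment probabilities $a_j$, maximized over $\mathbf v'$ in the current intervals. Write $\mathrm{KL}(x\|y)=\sum(x\log(x/y)-x+y)$, with the sum over claims.

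---

**Algorithm 1:** Learning content and gaps when $D>T^{1/3}$

1. Run Lemma 4.1. If it returns a message, send that message alone to all remaining users.
2. Otherwise restart the counts and the user index. Let $y_1$ be the uniform distribution on claims, and put $\eta=\sqrt{\varepsilon/T}$.
3. For each remaining user $t$:
   - Choose $P_t$ to maximize $E_{\pi\sim P}\tilde U_t(\pi)-\eta^{-1}\mathrm{KL}(x_P\|y_t)$.
   - Put $x_t=x_{P_t}$ and $X_t(a,g)=\eta\kappa+\sum_{g'\le g}x_t(a,g')$, summing over claims.
   - Offer $\pi_t\sim P_t$. Let $W'_j$ be the payoff of its suffix starting at $S_j$, under the parameters that define $\tilde U_t(\pi_t)$.
   - Set $Z_j=(1\{\text{user abandons at gap }j\}-a_j)W_j'$ if the user faces gap $j$, and $Z_j=0$ otherwise.
   - Update the intervals for $\mathbf v$, and set $y_{t+1}=x_te^{-\eta\ell_t}$ coordinatewise, where
   $$\ell_t(a,g)=\sum_{j:\,a_j=a,\ g_j\ge g}\frac{Z_j}{X_t(a,g_j)}.$$

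---

Evidence against a claim is charged to all claims with the same level and a shorter gap. The two-step update follows optimistic mirror descent [15]. Dividing by cumulative mass plus an offset is borrowed from learning with side observations [16].

### 4.2 Regret Analysis

**Theorem 4.2.** *The policy above satisfies*

$$Reg(T)=\tilde O\big(\sqrt{NT}+\min\{\sqrt{DT},T^{2/3}\}\big).$$

*Every policy has regret $\Omega(\sqrt{NT}+\min\{\sqrt{DT},T^{2/3}\})$ on some instance.*

**Proof outline:** By monotonicity, a true claim receives a non-positive expected penalty. The penalty on $x_t$ accounts for the payoff overstated by false claims. Its second moment is $\tilde O(1)$ per level, whatever the number of gaps. The lower bound hides one good split of the window among many equally good ones. $\square$

Thus, for long windows, lifting the periodicity restriction changes the exponent of $T$ from $1/2$ to $2/3$. This happens already when the optimal campaign has three messages.

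## 5 Conclusion

A fixed frequency loses at most half of the payoff, and at most a fraction $1/e$ under log-concave retention. Additional frequencies reduce the worst-case loss quadratically.

Our model lets retention depend only on the current gap, so fatigue with longer memory is not covered. Algorithm 1 optimizes over exponentially many plans, and we claim no polynomial running time for it. The optimal dependence on feedback delay against the unrestricted benchmark also remains open.

# Supplementary Material

## 1 Notations

- $p_j$, $Q_j$: the weight and the survival probability of position $j$
- $\mu=\sum_jQ_j$: the reach
- $H_j=-\log\phi(g_j)$ and $\Lambda_j=H_1+\dots+H_j$, so that $Q_j=e^{-\Lambda_j}$
- *sorted campaign*: one with non-increasing gaps and all $Q_j>0$, so that $0\le H_1\le\dots\le H_n<\infty$
- $x^+=\max\{x,0\}$ and $0^0=1$

By (F1), any campaign can be made sorted without loss of payoff.

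## 2 Proofs

### Proof of Lemma 3.1

Let $F(y)=\int_0^yq^{\lfloor x\rfloor}dx$. Then $F(m)=\sum_{i<m}q^i$ and $F(y+1)=1+qF(y)$. For $0\le j\le n+1$, let $Y_j$ be the least $y\ge0$ with $F(y)=C^{-1}\sum_{k<j}Q_k$. By (a), these numbers exist and are at most $m$. By (b),

$$F(Y_{j+1})=F(Y_j)+Q_j/C\le1+qF(Y_j)=F(Y_j+1),$$

so $Y_{j+1}\le Y_j+1$.

Draw $\xi$ uniformly from $[0,1)$. For each integer $i\ge0$ with $i+\xi<Y_{n+1}$, put in position $i$ the message $S_j$ with $i+\xi\in[Y_j,Y_{j+1})$. These intervals have length at most one, so no message is repeated. We obtain a sublist of at most $m$ messages in the original order.

With gap $g$, position $i$ has survival probability at least $q^i$. By (F2), the expected contribution of $S_j$ is at least

$$p_j\int_{Y_j}^{Y_{j+1}}q^{\lfloor x\rfloor}dx=p_jQ_j/C.$$

Summing over $j$ shows that some value of $\xi$ gives payoff at least $U/C$. $\square$

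### Proof of Theorem 3.2

Fix a campaign with $n\ge1$, and any $g^*$ such that $\rho^*=\rho(g^*)\ge\rho(g_k)$ for all $k$. One of the campaign's own gaps qualifies, as does any global maximizer.

For a gap $g$, write $q=\phi(g)$ and $m=\lfloor D/g\rfloor+1$. We have $1=(1-q)\rho(g)+q^m$ and $q^m\le\rho(g)/m\le\rho(g)g/D$. Hence

$$1\le\rho^*\big(1-\phi(g_k)+g_k/D\big)\qquad\text{for all }k.$$

Multiply by $Q_{k-1}$ and sum over $1\le k\le j$. The terms $Q_{k-1}(1-\phi(g_k))$ telescope to $1-Q_j$, and the time terms sum to at most one. Therefore

$$Q_j+\frac1{\rho^*}\sum_{k<j}Q_k\le2.$$

Apply Lemma 3.1 with gap $g^*$, $q=\phi(g^*)$, $m=\lfloor D/g^*\rfloor+1$ and $C=2$. Condition (b) holds because $1-q\le1/\rho^*$. Condition (a) follows from the case $j=n$ because $\rho^*\ge1$.

Example 2.1 and (F3) show that the constant is optimal. $\square$

### Proof of Theorem 3.3

Put $c=1/(e-1)$, $C=1+c=e/(e-1)$ and $d=1-c$. Then $0.418<d<0.419$ and $1/d<2.4$. Fix a sorted campaign, and set $H_0=0$ and $H_{n+1}=\infty$.

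For $1\le r\le n$, let $q_r=e^{-\Lambda_r/r}$. Monotonicity and log-concavity give

$$\phi(D/r)\ge\phi\big((g_1+\dots+g_r)/r\big)\ge q_r.$$

Also put $q_0=1$. It suffices to find $r\in\{0,\dots,n\}$ for which (a) and (b) hold with $q=q_r$ and $m=r+1$.

**Step 1: bounds from a supporting line.** Call $\alpha\in(0,\infty)$ a *slope at $r$* if $H_r\le\alpha\le H_{r+1}$. Write $z=\Lambda_r$ and $y=r-z/\alpha\ge0$. Convexity of $\Lambda$ gives $Q_j\le e^{-\alpha(j-y)^+}$.

Write $y=l+f$ with $l$ an integer and $0\le f<1$, and put $P_j^{(l)}=e^{-\alpha(j-l)^+}$. Then

$$Q_j\le(1-f)P^{(l)}_j+fP^{(l+1)}_j.$$

This is trivial for $j\le l$, and follows from convexity of the exponential for $j>l$.

The sequence $P^{(l)}$ has sum $l+1/(1-e^{-\alpha})$. The quantity $P_j^{(l)}+(1-q_r)\sum_{k<j}P_k^{(l)}$ equals $1+(1-q_r)j$ for $j\le l$. It is non-increasing afterwards, because $q_r\ge e^{-\alpha}$. Averaging these bounds for $l$ and $l+1$ gives

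$$\mu\le y+\frac1{1-e^{-\alpha}},\qquad Q_j+(1-q_r)\sum_{k<j}Q_k\le1+(1-q_r)y.\tag{1}$$

**Step 2: two sufficient conditions.** Condition (b) is trivial if $z=0$. Otherwise $1-q_r\le z/r$, so by (1) it holds whenever some slope $\alpha$ at $r$ satisfies

$$z\Big(1-\frac z{\alpha r}\Big)\le c.\tag{B}$$

For (a), let $I(z)=\int_0^1e^{-zx}dx$. If $r\ge1$, the trapezoid rule for a convex function gives

$$\sum_{i=0}^rq_r^i-\frac{1+e^{-z}}2\ge rI(z),\qquad\frac{1+e^{-z}}2\ge I(z).$$

So $\sum_{i=0}^rq_r^i\ge(r+1)I(z)$, and this also holds for $r=0$. The convex function $CI$ has value $1$ and derivative $-d$ at $z=1$. Hence

$$C\sum_{i=0}^rq_r^i\ge(r+1)\big(1+d(1-z)\big).$$

For $\alpha\le2.4$, the inequality $\coth x\le1/x+x/3$ gives

$$\frac1{1-e^{-\alpha}}\le\frac1\alpha+\frac12+\frac\alpha{12}\le\frac1\alpha+0.7.$$

Then (1) yields $\mu\le r+0.7+(1-z)/\alpha$. So (a) holds whenever some slope $\alpha\le2.4$ at $r$ satisfies

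$$(1-z)\Big(\frac1\alpha-d(r+1)\Big)\le0.3.\tag{A}$$

The slopes used in (A) and (B) may differ.

**Step 3: choosing the length.** Let $r\ge0$ be the first index with $H_{r+1}\ge1/(d(r+1))$ or $\Lambda_{r+1}>1$. By minimality, $z=\Lambda_r\le1$, and $H_r<1/(dr)$ if $r\ge1$.

Condition (b) holds at $r$. Indeed, if $z>0$, the slope $H_r$ bounds the left side of (B) by $z(1-dz)\le1-d=c$.

If $H_{r+1}\ge1/(d(r+1))$, take the slope $\max\{H_r,1/(d(r+1))\}\le1/d$. The left side of (A) is then non-positive, and we are done.

Otherwise put $\alpha=H_{r+1}<1/(d(r+1))$. Now $r<n$, $\alpha<2.4$ and $z\le1<z+\alpha$. Moreover, $\alpha$ is a slope at both $r$ and $r+1$. There are three cases.

- If $r=0$, then $\alpha>1$, and (1) gives $\mu\le C$. This is (a) at $r=0$.
- If $r\ge1$ and $\alpha(r+1)\ge2$, the left side of (A) at $r$ is at most $1-d\alpha(r+1)\le1-2d<0.3$.
- If $r\ge1$ and $\alpha(r+1)<2$, use the index $r+1$. There the left side of (B) is at most $\alpha(r+1)/4<c$. The left side of (A) is
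$$(z+\alpha-1)\big(d(r+2)-1/\alpha\big)\le\big(d\alpha(r+2)-1\big)^+\le3d-1<0.3.$$

This proves the guarantee.

**Step 4: tightness.** Let $D=1$, $\beta=1/(e-2)$ and $\phi(g)=\min\{1,e^{\beta g-\alpha}\}$, where $\alpha>0$ is small. This curve is log-concave. Take $\lceil\beta/\alpha\rceil-1$ gaps of length $\alpha/\beta$, followed by enough tiny gaps. The reach is then at least $(1+\beta)/\alpha-1$.

A periodic campaign with gap $g$ has reach at most

$$1+\int_0^{1/g}\phi(g)^xdx\le1+\frac{f(z)}\alpha,\qquad z=(\alpha/g-\beta)^+,\quad f(z)=(z+\beta)I(z).$$

For $z>0$, the derivative $f'(z)$ has the sign of $1-\beta(e^z-1-z)/z^2$. This expression is decreasing and vanishes at $z=1$. Hence $f\le f(1)=(1+\beta)(1-1/e)$. Let $\alpha\to0$ and apply (F3). $\square$

### Proof of Theorem 3.4

**Upper bound.** We may assume $K\ge30$, since the bound is trivial otherwise. Put $L=\lfloor(K-1)/3\rfloor\ge0.3K$. Every campaign uses finitely many gaps, so it suffices to treat finite $\mathcal G$. Fix a sorted optimal campaign with payoff $U>0$. Define

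$$\nu_j=p_jQ_j/U,\qquad t_j=\sum_{k\ge j}\nu_k,\qquad u_j=jH_j.$$

*Step 1: consequences of optimality.* For $k<n$, delete message $S_k$ and the last gap. Each later message moves up one position. By (F2) and optimality,

$$\nu_k\ge\sum_{i>k}\nu_i(e^{H_i}-1)\ge(e^{H_j}-1)t_j\qquad\text{for all }j>k.$$

Summing over $k<j$ gives the first inequality below. Taking $k=j-1$ gives the second:

$$u_jt_j\le1,\qquad t_{j-1}\ge e^{H_j}t_j.\tag{2}$$

*Step 2: blocks.* Let $n'$ be the last index with $t_{n'}>L^{-3}$, and discard all later messages. Put $\psi(u)=\sqrt u$ for $u\le1$ and $\psi(u)=2-u^{-1/3}$ for $u>1$. Split $\{1,\dots,n'\}$ into maximal blocks on which both

$$\lceil Lt_j^{1/3}\rceil\in\{2,\dots,L\}\qquad\text{and}\qquad\lceil L\psi(u_j)\rceil\in\{0,\dots,2L\}$$

are constant. Both labels are monotone in $j$, so there are at most $3L-1$ blocks.

For a block $B=\{a,\dots,b\}$, let $\Delta_B=\sum_{j\in B}(H_j-H_a)$. We claim that

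$$\Delta_B\le18L^{-2}t_a^{-2/3}.\tag{3}$$

If $u_b\le1$, the AM–GM inequality gives

$$\Delta_B\le(b-a)(H_b-H_a)\le(\sqrt{u_b}-\sqrt{u_a})^2\le L^{-2}.$$

Otherwise $u_a>1$, and we use $\Delta_B\le(1-H_a/H_b)\sum_{j=a+1}^bH_j$. By (2),

$$1-\frac{H_a}{H_b}\le1-\frac{u_a}{u_b}\le3u_a^{1/3}\big(u_a^{-1/3}-u_b^{-1/3}\big)\le\frac3{Lt_a^{1/3}}.$$

Also $t_a^{1/3}\le t_b^{1/3}+1/L\le2t_b^{1/3}$, so (2) gives

$$\sum_{j=a+1}^bH_j\le\log\frac{t_a}{t_b}\le\frac{3(t_a^{1/3}-t_b^{1/3})}{t_b^{1/3}}\le\frac6{Lt_a^{1/3}}.$$

Multiplying the two bounds proves (3).

*Step 3: the cost of averaging.* Put $s_j=t_j-t_{n'+1}$. Suppose that the gaps are changed so that $H_j$ becomes $H'_j$. Since $e^{-x}\ge1-x$, the new payoff $U'$ satisfies

$$\frac{U'}U\ge1-L^{-3}-\sum_{j=1}^{n'}s_j(H'_j-H_j).\tag{4}$$

Let $\bar H_B$ be the mean of $H_j$ on $B$. Then

$$\sum_{j\in B}s_j(\bar H_B-H_j)=\sum_{j\in B}(s_a-s_j)(H_j-\bar H_B)\le(t_a-t_b)\Delta_B.$$

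By (3), the sum over all blocks is at most $18L^{-2}\int_0^1t^{-2/3}dt=54L^{-2}$.

*Step 4: rounding to permitted gaps.* Choose a probability vector $(\lambda_i)_{i\in B}$ for each block so as to minimize

$$\sum_B\Big(\sum_{j\in B}s_j\Big)\sum_{i\in B}\lambda_iH_i\qquad\text{subject to}\qquad\sum_B|B|\sum_{i\in B}\lambda_ig_i\le D.$$

The uniform vectors are feasible and give the block means. This linear program has one equality per block and one further constraint. An optimal vertex therefore selects a single gap in every block, except that one block may mix two indices $i<i'$.

In each unmixed block, use the selected gap throughout. In the mixed block $B=\{a,\dots,b\}$, give $g_i$ to the first $\lfloor\lambda_i|B|\rfloor$ positions and $g_{i'}$ to the rest. The time budget is respected because $g_i\ge g_{i'}$.

Since $s_j$ is non-increasing, those first positions have total weight at least $\lambda_i\sum_{j\in B}s_j-s_a$. Rounding thus raises the objective by at most

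$$s_a(H_b-H_a)\le t_a\Delta_B\le18L^{-2}.$$

The resulting campaign has at most $3L\le K$ runs. By (4), its relative loss is at most $L^{-3}+72L^{-2}\le900/K^2$.

**Lower bound.** Take the log-concave curve $\phi(g)=\sqrt{(1-1/g)^+}$. A gap $g\le1$ ends the campaign, so we consider only $g>1$. Prepending a message and a gap $g$ changes the reach from $W$ to $W'=1+\phi(g)W$. Expanding the squares gives

$$W'^2-W^2=g-\frac{(W-w_g)^2}g,\qquad w_g=\sqrt{g(g-1)}.\tag{5}$$

Let $A_0=1$ and $A_{i+1}=\frac12+\sqrt{A_i^2+\frac14}$. The gap $g=A_{i+1}$ has $w_g=A_i$, and it takes reach $A_i$ to reach $A_{i+1}$. Choose $n$ with $A:=A_n\ge32K$, and set $N=n+1$ and $D=A^2-1$. By (5), these gaps sum to $D$, so reach $A$ is feasible.

Consider a campaign with at most $K$ distinct gaps. We may assume that its reach $\mu$ is at least $A/2$, since otherwise the claimed bound is immediate. Build it backwards. The reach starts at $1$ and increases by at most one per step. So for each integer $1\le i\le A/2-1$, some step starts from $W\in[i,i+1)$.

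Put $\delta=A/(16K)$. At most $K(2\delta+2)$ of these unit intervals come within distance $\delta$ of a value $w_g$ used by the campaign. The number of other intervals is at least

$$A/2-2-A/8-2K\ge A/4.$$

For a step starting in one of them, $x=|W-w_g|\ge\delta$ and $g\le w_g+1\le A/2+x+1$. Its loss term in (5) is therefore at least

$$\frac{x^2}{A/2+x+1}\ge\frac{\delta^2}{A/2+\delta+1}\ge\frac{\delta^2}A.$$

Summing (5) gives $\mu^2\le A^2-\delta^2/4$. Hence $\mu\le A(1-1/(2048K^2))$, and (F3) completes the proof. $\square$

### Proof of Lemma 4.1

By Chernoff's bound, $O(\iota/\theta)$ Bernoulli samples give a test that answers "low" if the mean is at most $\theta$ and "high" if it is at least $2\theta$, with error probability $(NDT)^{-3}$. We use at most $2ND$ tests, so none errs except with probability $1/T$.

First test the skip probability of each message at $\theta=\varepsilon$. If all answers are "low", then every $v_i>1-2\varepsilon$. Return a message of largest reward, which suffices because $\mathrm{OPT}\le\max_iR_i$.

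Otherwise we know a message with skip probability above $\varepsilon$. Starting a two-message campaign with it yields a sample of any chosen $h(g)$, at an expected cost of at most $1/\varepsilon$ users.

For each $\theta=2^k/N\le1$ with $k\ge0$, run a binary search over the gaps, treating $0$ as "high" and $D+1$ as "low". It ends with a high point $b_\theta$ and a low point $b_\theta+1$. By monotonicity, $h(g)>\theta$ for $g\le b_\theta$, and $h(g)<2\theta$ for $g>b_\theta$.

Let $\underline h(g)$ be the largest $\theta$ with $g\le b_\theta$, or $0$ if there is none. Then $\underline h\le h\le4\underline h+2/N$. The searches use $O(\iota^2)$ tests of $O(N\iota)$ samples each. Failures contribute at most one user to the expected cost within the horizon. $\square$

### Proof of Theorem 4.2

**Step 1: comparing two models.** Fix a campaign and index its parameters by position. Its suffix payoffs satisfy

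$$W_j=v_jR_j+(1-v_j)(1-h_{j+1})W_{j+1},\qquad W_{n+1}=0.$$

Let $w_j$ be the true probability of examining $S_j$, and $o_j$ that of facing gap $j$. Subtract this recursion from the one for primed parameters and unroll:

$$U'-U=\sum_{j=0}^nw_j(v'_j-v_j)\big(R_j-(1-h'_{j+1})W'_{j+1}\big)+\sum_{j=1}^no_j(h_j-h'_j)W'_j.\tag{6}$$

The last factor in each summand has absolute value at most one.

By Bernstein's inequality and a union bound, all intervals (4.1) always contain their parameters, except with probability $1/(NT)$. This exception contributes $O(1)$ to the sums below. On the good event, any point in the interval of a parameter $x$ with $k$ observations is within

$$O\big(\sqrt{x\iota/(k+1)}+\iota/(k+1)\big)$$

of $x$. Suppose that $x$ is observed at most $b$ times per user and $k_x$ times in total. Summing these errors over its observations gives $\tilde O(\sqrt{xk_x}+b)$.

For attraction probabilities, $b=1$, and $\sum_xxE[k_x]$ is the expected number of clicks, which is at most $T$. Cauchy–Schwarz then gives

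$$E\sum_t\sum_jw_j|v'_j-v_j|=\tilde O(\sqrt{NT}+N)=\tilde O(\sqrt{NT}).\tag{7}$$

For the $D$ abandonment probabilities, $b\le D$, and each user abandons at most once. The same argument gives $\tilde O(\sqrt{DT}+D^2)$. If $D\le T^{1/3}$, then $D^2\le\sqrt{DT}$, so optimism and (6) prove the upper bound.

**Step 2: a true plan.** Let $D>T^{1/3}$, and condition on a correct output of Lemma 4.1. If the output is a message, the remaining regret is at most $2\varepsilon T$. So assume that it is $\underline h$.

Label each gap of an optimal campaign with the least level $a_j\ge h(g_j)$. Then $a_j-h(g_j)\le\varepsilon(h(g_j)+1/N)$. We have $\sum_jo_jh(g_j)\le1$ and $n<N$. By (6), replacing $h(g_j)$ by $a_j$ therefore lowers the payoff by at most $2\varepsilon$.

Stop the campaign at the first $S_j$ with $a_1+\dots+a_j\ge\log T$, if there is one. This costs at most $1/T$ more and ensures $\sum_j\omega(a_j)\le\kappa$. We obtain a plan $\pi^*$ whose claims are all true. Whenever the intervals are valid, $\tilde U_t(\pi^*)\ge\mathrm{OPT}-3\varepsilon$. Write $x^*=x_{\pi^*}$.

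**Step 3: the potential.** Every claim occurs in some plan, and $x\log x$ has slope $-\infty$ at zero. So $x_t$ is strictly positive. First-order optimality of $P_t$ gives

$$\eta\big(\tilde U_t(\pi^*)-E_{P_t}\tilde U_t\big)\le\langle\log(x_t/y_t),x^*-x_t\rangle\le\mathrm{KL}(x^*\|y_t)-\mathrm{KL}(x^*\|x_t).$$

Since $Z_j\ge-a_j$ and $X_t\ge\eta\kappa$, we have $\eta\ell_t\ge-1$. Using $e^{-z}\le1-z+z^2$ for $z\ge-1$,

$$\mathrm{KL}(x^*\|y_{t+1})-\mathrm{KL}(x^*\|x_t)\le\eta\langle x^*-x_t,\ell_t\rangle+\eta^2\langle x_t,\ell_t^2\rangle.$$

Also $\mathrm{KL}(x^*\|y_1)\le\kappa\log(\kappa|\mathcal A|D)+1=\tilde O(1)$. Adding the two displays and summing over $t$ yields

$$\sum_t\Big(\tilde U_t(\pi^*)-E_{P_t}\tilde U_t+\langle x_t-x^*,\ell_t\rangle\Big)\le\tilde O(1/\eta)+\eta\sum_t\langle x_t,\ell_t^2\rangle.\tag{8}$$

**Step 4: the penalties.** Let $E_t$ denote expectation given the past. Then

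$$E_t[Z_j\mid\pi_t]=o_j(h(g_j)-a_j)W'_j,\qquad E_t\big[|Z_j|\mid\pi_t\big]\le h(g_j)+a_j\le5\omega(a_j).$$

The last inequality uses $a_j\ge\underline h(g_j)$. Hence

$$E_t\sum_j\frac{|Z_j|}{X_t(a_j,g_j)}\le5\sum_{a,g}\frac{x_t(a,g)}{X_t(a,g)}\le5|\mathcal A|\log(1+1/\eta)=:\Gamma.$$

Here, for each level, the sum over $g$ is at most $\int_{\eta\kappa}^{\eta\kappa+\kappa}du/u$. We now make three observations.

- If $(a,g)$ is true and $g_j\ge g$, then $h(g_j)\le a$. So $E_t\langle x^*,\ell_t\rangle\le0$.
- Exchanging sums gives $\langle x_t,\ell_t\rangle=\sum_jZ_j(1-\eta\kappa/X_t(a_j,g_j))$. So $E_t\sum_jZ_j\le E_t\langle x_t,\ell_t\rangle+\eta\kappa\Gamma$.
- A user abandons at most once, so $\sum_j|Z_j|\le\kappa+1$. Cauchy–Schwarz gives $\langle x_t,\ell_t^2\rangle\le(\kappa+1)\sum_j|Z_j|/X_t(a_j,g_j)$. So $E_t\langle x_t,\ell_t^2\rangle\le(\kappa+1)\Gamma$.

By (6),

$$\tilde U_t(\pi_t)-U_t\le\sum_jw_j|v'_j-v_j|+E_t\Big[\sum_jZ_j\,\Big|\,\pi_t\Big].$$

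Combining this with Step 2, (7), (8), the three observations and Lemma 4.1 gives

$$Reg(T)\le3\varepsilon T+\eta(2\kappa+1)\Gamma T+\tilde O\big(1/\eta+\sqrt{NT}+N/\varepsilon\big).$$

Since $\Gamma=\tilde O(1/\varepsilon)$, both terms involving $\eta$ are $\tilde O(\sqrt{T/\varepsilon})$. The choice of $\varepsilon$ makes the total $\tilde O(\sqrt{NT}+T^{2/3})$.

**Step 5: the lower bound.** With $\phi\equiv0$ and unit rewards, the problem is an $N$-armed Bernoulli bandit. Its minimax regret is $\Omega(\sqrt{NT})$ for $T\ge N$ [17].

Put $J=\min\{\lfloor D/7\rfloor,\lfloor T^{1/3}\rfloor\}$. If $J<2$, the second term of the claimed bound is $O(\sqrt T)$ and we are done. Otherwise let all $v_i=1/2$ and $R_i=1$, and put $\delta=1/(4J)$. For $1\le j\le J$, define

$$b_j=\lceil D/2\rceil-j,\qquad c_j=D-b_j,\qquad\phi_0(b_j)=\tfrac12-j\delta,\qquad\phi_0(c_j)=\frac3{5-2j\delta}.$$

Every other gap behaves like the largest of these gaps below it, and has retention zero if there is none. Let $\phi_j$ be obtained by raising the retention of the gaps that behave like $b_j$ by $\gamma=\frac1{10}\sqrt{J/T}$. Since $\gamma\le\delta$, all these curves are non-decreasing.

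Because $b_J>D/3$, a campaign has at most two gaps with positive retention. Its payoff is $\frac12+\frac18\Pi$, where

$$\Pi=\phi(g_1)\big(2+\phi(g_2)\big)$$

and an absent gap has retention zero. Under $\phi_j$ the following hold.

- If $g_1<c_1$, then $\Pi\le\frac12\cdot\frac83<\frac32$.
- If $g_1$ behaves like $c_i$ with $i\ne j$, then $g_2\le b_i$, so $\Pi\le\frac32$.
- The pair $(c_j,b_j)$ has $\Pi\ge\frac32+\frac35\gamma$.

So each user costs at least $3\gamma/40$ unless her first gap behaves like $c_j$. Let $F_j$ be the fraction of users for whom it does.

An observation at a gap behaving like $b_j$ has Kullback–Leibler divergence at most $16\gamma^2/3$ between $\phi_0$ and $\phi_j$. All other observations have the same law under both curves. Summed over $j$, there are at most $2T$ such observations. The chain rule, Pinsker's inequality and Jensen's inequality give

$$\frac1J\sum_{j=1}^JE_{\phi_j}F_j\le\frac1J+\sqrt{\frac{16\gamma^2T}{3J}}\le\frac34.$$

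Some $\phi_j$ therefore forces regret at least $3\gamma T/160=\Omega(\sqrt{JT})=\Omega(\min\{\sqrt{DT},T^{2/3}\})$. The larger of the two lower bounds is at least half their sum, which completes the proof. $\square$
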